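# Regret Bounds for Bandit Combinatorial Optimization with Finitely Many Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

In *bandit combinatorial optimization*, a player selects a feasible set of $k$ out of $d$ arms in each of $T$ rounds and sees only the sum of their losses. Ito et al. [13] showed that the minimax regret is $\tilde\Theta(\sqrt{dk^2T})$ for independent losses and $\tilde\Theta(\sqrt{dk^3T})$ for correlated losses, even binary ones. Although their hard losses are binary, the hidden variable that correlates them is continuous. We ask how many values this variable has to take.

Suppose that the losses are independent given a hidden state with $S$ possible values. We prove that the minimax regret is $\tilde\Theta(\min\{S,\sqrt k\}\sqrt{dk^2T})$ for $T\ge d^3$. The upper bound holds for every action set, even if an adversary chooses the states and the player knows neither $S$ nor the loss distributions. The lower bound uses binary i.i.d. loss vectors and applies to the multitask bandit, the bandit ranking and the multiple-play bandit. Two states already allow the feedback to have variance of order $k^2$, yet up to logarithmic factors they are no harder than independent losses. About $\sqrt k$ states are necessary and sufficient for the worst case.

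# 1 Introduction

We study *bandit combinatorial optimization*, the following game with an action set $\mathcal A\subseteq\{a\in\{0,1\}^d\mid\|a\|_1=k\}$. In round $t=1,\dots,T$, the environment selects a loss vector $\ell_t\in[0,1]^d$ while the player selects $a_t\in\mathcal A$. The player pays $L_t=\ell_t^\top a_t$ and receives no other feedback. The *regret* is
$$R_T=\max_{a\in\mathcal A}\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a)\Big].$$
We assume $d,T\ge2$. The notation $\tilde O$ and $\tilde\Theta$ hides factors polylogarithmic in $d$ and $T$.

A regret of $O(\sqrt{dk^3T\log(ed/k)})$ is always achievable [5]. Audibert et al. [1] proved a lower bound of $\Omega(\sqrt{dk^2T})$ using independent losses. Cohen et al. [8] raised it to $\Omega(\sqrt{dk^3T/\log T})$ by adding a common Gaussian variable to all arms, and Ito et al. [13] obtained $\Omega(\sqrt{dk^3T})$ with binary losses. Ito et al. also showed that $\tilde O(\sqrt{dk^2T})$ is achievable for $T=\Omega(d^3)$ when the loss vectors are i.i.d. with independent entries.

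The explanation of this gap in [13] is that correlation raises the variance of $L_t$ from order $k$ to order $k^2$. However, the hard distributions of [8] and [13] share a second feature: their entries are independent given a *continuous* hidden variable. In [13], this variable is a uniform threshold common to all arms.

Continuity is not needed for a large variance. Suppose that a fair coin decides whether all arms are Bernoulli with mean near $0.1$ or near $0.9$. Then any two arms have correlation near $0.64$, compared with about $1/3$ in [13]. This suggests three questions.

**Q. 1** Can the hidden variable in the lower bound be made binary, as the losses were?

**Q. 2** If not, how does the minimax regret depend on its number of values?

**Q. 3** To benefit from a small number of values, must the player know that number, and must the hidden variable be i.i.d.?

# 2 Main Results

An *$S$-state environment* consists of product distributions $D_1,\dots,D_S$ on $[0,1]^d$, with mean vectors $\mu_1,\dots,\mu_S$, and a rule for choosing states. In round $t$, the rule selects $z_t\in[S]$, and $\ell_t$ is drawn afresh from $D_{z_t}$. The rule may be randomized and may depend on all earlier states, losses and actions, but not on $a_t$. The player is given neither the distributions nor the rule, and never observes $z_t$.

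The case $S=1$ is the independent model of [13]. At the other extreme, every fixed loss sequence is a $T$-state environment. We write
$$\bar S=\min\{S,\sqrt k\}.$$

Table 1: Regret bounds for $T\ge d^3$.

| Hidden states | Upper bound | Lower bound |
|---|---|---|
| One | $\tilde O(\sqrt{dk^2T})$ ([13]) | $\Omega(\sqrt{dk^2T})$ ([1]) |
| $S$ | $\tilde O(\bar S\sqrt{dk^2T})$ (**Theorem 1**) | $\Omega\big(\min\{S/\sqrt{\log(2S)},\sqrt k\}\sqrt{dk^2T}\big)$ (**Theorem 2**) |
| Unrestricted | $\tilde O(\sqrt{dk^3T})$ ([5]) | $\Omega(\sqrt{dk^3T})$ ([13]) |

Our first theorem answers **Q. 1** and **Q. 3** in the negative.

**Theorem 1** (arbitrary action sets). *For every $\mathcal A$ and $T\ge d^3$, there is an algorithm, depending only on $\mathcal A$ and $T$, such that for every $S$ and every $S$-state environment,*
$$R_T=O\Big(\bar S\sqrt{dk^2T\log d\log T}\,\log(2k)\Big).$$

To our knowledge, the best previous guarantee was $\tilde O(\sqrt{dk^3T})$, even for two i.i.d. states. For a bounded number of states, Theorem 1 improves it by a factor of $\sqrt k$, up to logarithms. The same algorithm retains the bound $\tilde O(\sqrt{dk^3T})$ on arbitrary loss sequences.

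The linear dependence on $S$ is needed in each of the three examples considered in [13]:

- In the *multitask bandit*, the $d=kn$ arms form a $k\times n$ array with $n\ge2$, and an action takes one arm from each row.
- In the *bandit ranking*, we also require $k\le n$, and an action takes at most one arm from each column.
- In the *multiple-play bandit*, every set of $k$ arms is an action. Here we assume $d\ge2k$.

**Theorem 2** (multitask bandit, bandit ranking, multiple-play bandit). *Let $\lambda=\min\{S/\sqrt{\log(2S)},\sqrt k\}$. For each of these problems and every algorithm, there is an $S$-state environment with i.i.d. states and binary losses in which*
$$R_T=\Omega\big(\min\{\lambda\sqrt{dk^2T},\,kT\}\big).$$

Together, the two theorems answer **Q. 2**.

**Corollary 1.** *For these three problems and $T\ge d^3$, the minimax regret over $S$-state environments is $\tilde\Theta(\min\{S,\sqrt k\}\sqrt{dk^2T})$. In particular, $O(\sqrt{k\log(2k)})$ states suffice to force a regret of $\Omega(\sqrt{dk^3T})$, and $\sqrt k/\mathrm{polylog}(dT)$ states are necessary.*

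The algorithm in Theorem 1 comes from a minimax argument, and we do not claim that it is computationally efficient. For the multitask bandit we also give an explicit algorithm, with no condition on the horizon.

**Theorem 3** (efficient algorithm for the multitask bandit). *Given $S$, Algorithm 1 in Appendix B uses $O(d)$ arithmetic operations per round and achieves $R_T=O(S\sqrt{dk^2T\log n\log T})$ in every $S$-state environment.*

Both upper bounds use a nonlinear transformation of the feedback. For a fixed action, the observed loss concentrates on $S$ intervals of length $\tilde O(\sqrt k)$. Deleting the gaps between them reduces its range from $k$ to $\tilde O(S\sqrt k)$ and preserves differences within each interval. In the multitask bandit, the player can randomize so that almost all sampled actions share the same intervals, and this idea suffices.

For a general action set, the intervals can move by order $k$ from one action to another. A single observed value may then indicate different states under different actions. We handle this by describing an action through $m$ of its arms, sampled at random. Such a description has entropy at most $m\log d$ and locates the intervals to accuracy $\tilde O(k/\sqrt m)$. Learning the comparator at this resolution costs about
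$$\frac{Sk}{\sqrt m}\cdot\sqrt{dT\cdot m}=S\sqrt{dk^2T},$$
whatever the value of $m$. We sum this cost over $m=1,2,4,\dots,k$. The intervals themselves are learned online, without identifying the states.

# 3 Related Work

The closest work is that of Cohen et al. [8] and Ito et al. [13]. Our lower bound follows their reduction to a one-round KL divergence, including the device from [13] of planting only $\lceil k/2\rceil$ good arms. More recently, Bacchiocchi et al. [3] determined the high-probability minimax regret of the multiple-play bandit against adaptive adversaries. Their lower bound also uses a continuous common variable. Cesa-Bianchi and Papini [7] obtained $\tilde O(\sqrt{dk^2T})$ for that action set with additional winner feedback. We use the ordinary bandit feedback only.

Hidden states appear in latent bandits [12; 16], where they determine which action is best. Here the comparator is fixed, and the states matter because they obscure the feedback. Regret bounds in terms of the variation of the losses [10] give no improvement in our model, since two states allow variation of the largest possible order. Semiparametric bandits [14] remove the bias of an action-independent term by centering the actions. We use such a centering at each resolution.

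The proof of Theorem 1 builds on the information-theoretic analysis of Russo and Van Roy [22] and on its use in adversarial problems through minimax duality [6; 15]. Gouverneur et al. [9] chained this analysis over metric nets under a continuity assumption on the rewards. Chaining with randomized approximations appears in [23]. Our approximations come from Maurey's empirical method [20] and are related to conditioning on random coordinates in correlation rounding [21]. We predict the intervals by the halving algorithm [17], in a list form as in [19].

For Theorem 2, we discretize a continuous mixture by local moment matching, a standard method for Gaussian mixtures; see Ma et al. [18].

# 4 Upper Bounds

This section proves Theorem 1. We first recall the reduction to a Bayesian problem. We then define a policy, bound its regret in one round, and sum over the rounds. Theorem 3 is proved in Appendix B.

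## 4.1 Tools from the previous work

The player first rounds the feedback to $y_t=\lfloor L_t+\zeta_t\rfloor$, where the $\zeta_t$ are independent and uniform on $[0,1)$. Then $y_t\in\{0,\dots,k\}$ is an unbiased estimate of $L_t$, and $|y_t-L_t|\le1$. A *policy* chooses $a_t$, possibly at random, from the *history* $(a_u,y_u)_{u<t}$. An *instance* consists of a number $S$, an $S$-state environment and a comparator $a^*\in\mathcal A$.

**Lemma 1** (cf. [6; 15]). *Suppose that for every finitely supported prior on instances, some policy satisfies $\mathbf E[\sum_t\ell_t^\top(a_t-a^*)]\le B\,\mathbf E[\bar S]$. Then a single policy satisfies $R_T\le B\bar S$ for all $S$ and all $S$-state environments.*

*Proof.* There are finitely many deterministic policies, and every policy is a mixture of them. Let the payoff be the expected regret against $a^*$ minus $B\bar S$. For each instance, the mixtures with nonpositive payoff form a closed subset of a simplex. By the hypothesis and von Neumann's minimax theorem, any finitely many of these sets intersect. By compactness, all of them intersect. ∎

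For $1\le m\le k$, define
$$r(m)=k\sqrt{\log(2T)/m},$$
so that $r(m)\ge r(k)\ge\sqrt k$. Hoeffding's inequalities [11], for independent variables and for sampling without replacement, give the following two facts.

**(H1)** A sum of $k$ independent $[0,1]$-valued variables is within $r(k)$ of its mean, except with probability at most $T^{-2}$.

**(H2)** Fix $a\in\mathcal A$ and $\theta\in[0,1]^d$. Let $\hat a$ be $k/m$ times the indicator vector of a uniformly random set of $m$ arms of $a$. Then $|\hat a^\top\theta-a^\top\theta|\le r(m)$, except with probability at most $T^{-2}$.

## 4.2 Construction of the policy

Let $G=\{0,1/k,\dots,1\}^d$. We say that a tuple $\nu=(\nu_1,\dots,\nu_b)\in G^b$ *explains* a pair $(a,y)$ if
$$\min_{s\in[b]}|y-a^\top\nu_s|\le3r(k).$$
Let $b_t\in\{1,2,4,\dots\}$ be the smallest power of two for which some tuple in $G^{b_t}$ explains every pair in the history before round $t$. Let $V_t$ be the set of all such tuples. The sequence $b_t$ is nondecreasing. A pair $(a,y)$ is a *surprise* in round $t$ if fewer than half of the tuples in $V_t$ explain it.

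**Lemma 2.** *Let $T\ge d^3$. For every policy and every $S$-state environment, $\mathbf E[b_T]\le6\bar S$. Moreover, $(a_t,y_t)$ is a surprise in at most $4b_Td\log_2(k+1)$ rounds.*

*Proof.* Consider the vectors $(c/k)\mathbf 1$, where $c$ ranges over the multiples of $\lceil\sqrt k\rceil$ in $[0,k]$. There are at most $2\sqrt k$ of them, and together they explain every pair. Since entries of a tuple may be repeated, $b_t$ is well defined and at most $4\sqrt k$.

Let $\nu_s\in G$ be obtained by rounding each entry of $\mu_s$ to a nearest grid value. By (H1), with probability at least $1-1/T$, every round satisfies
$$|y_t-a_t^\top\nu_{z_t}|\le1+r(k)+\tfrac12\le3r(k).$$
In that case $b_T\le2S$. Hence $\mathbf E[b_T]\le\min\{4\sqrt k,\ 2S+4\sqrt k/T\}\le6\bar S$.

While $b_t=b$, each surprise eliminates more than half of the remaining tuples. There are thus at most $1+bd\log_2(k+1)\le2bd\log_2(k+1)$ surprises during this period. Summing over the powers of two up to $b_T$ proves the second claim. ∎

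Now fix a prior. Write $\mathbf E_t$ and $\mathrm{Prob}_t$ for conditioning on the history before round $t$, and set
$$q_t(a)=\mathrm{Prob}_t\big[(a,\lfloor\ell_t^\top a+\zeta_t\rfloor)\text{ is a surprise}\big],\qquad\gamma=\sqrt{d/T}.$$
The policy has two kinds of rounds.

- **Probing round.** If some action has $q_t(a)>\gamma$, play such an action.
- **Sampling round.** Otherwise, draw $a_t$ from the posterior distribution of $a^*$.

Let $p_t=\mathbf E_t[q_t(a_t)]$ be the conditional probability of a surprise. Lemma 2 gives
$$M:=\mathbf E\Big[\sum_{t=1}^Tp_t\Big]\le4d\log_2(k+1)\,\mathbf E[b_T].\tag{1}$$
The expected number of probing rounds is at most $M/\gamma$.

## 4.3 Regret in a sampling round

The objects in this subsection are used only in the analysis. Before the game, list the $k$ arms of $a^*$ in a uniformly random order $\omega^*$, independently of everything else given $a^*$. Put
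$$J=\lceil\log_2k\rceil+1,\qquad m_0=0,\qquad m_j=\min\{2^{j-1},k\}\quad(j\in[J]),$$
and let $\omega_j^*$ consist of the first $m_j$ entries of $\omega^*$. Let $I_{t,j}$ be the mutual information between $\omega_j^*$ and $(a_t,y_t)$ under $\mathrm{Prob}_t$.

**Lemma 3.** *Let $T\ge d^3$. In every sampling round,*
$$\mathbf E_t[\ell_t^\top(a_t-a^*)]\le\sum_{j=1}^J\left(50\,b_tk\sqrt{\frac{d\log(2T)\,I_{t,j}}{m_j}}+k(dp_t+2\gamma)\right).$$

*Proof.* Fix the history, and let $\omega$ be a uniformly random ordering of the arms of $a_t$. Under $\mathrm{Prob}_t$, the ordering $\omega$ has the same distribution as $\omega^*$ and is independent of $(\omega^*,\ell_t,\zeta_t)$.

*Step 1: decomposition by resolution.* Define the martingale increments
$$v_j^*=\mathbf E_t[a^*\mid\omega^*_j]-\mathbf E_t[a^*\mid\omega^*_{j-1}],\qquad v_j=\mathbf E_t[a_t\mid\omega_j]-\mathbf E_t[a_t\mid\omega_{j-1}].$$
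We have $a^*-\mathbf E_t[a^*]=\sum_jv_j^*$. Since $a_t$ is independent of $\ell_t$ and has mean $\mathbf E_t[a^*]$,
$$\mathbf E_t[\ell_t^\top(a_t-a^*)]=-\sum_{j=1}^J\mathbf E_t[\ell_t^\top v_j^*].\tag{2}$$

Fix $j$. Let $\Sigma=\mathbf E_t[v_jv_j^\top]$, let $\Sigma^+$ be its pseudoinverse, and put $K=v_j^{*\top}\Sigma^+v_j$. The vectors $v_j^*$ and $v_j$ are independent and identically distributed, and $\mathbf E_t[v_j\mid\omega_{j-1}]=0$. Therefore
$$\mathbf E_t[K^2]=\operatorname{rank}\Sigma\le d,\qquad\mathbf E_t[K\mid\omega]=0,\qquad\mathbf E_t[K\mid\omega_{j-1},\ell_t]=0.\tag{3}$$
Orthogonality of martingale increments gives $\mathbf E_t[v_ja_t^\top]=\Sigma$. As $v_j^*$ lies in the range of $\Sigma$ almost surely and the rounding is unbiased,
$$\mathbf E_t[Ky_t]=\mathbf E_t[v_j^{*\top}\Sigma^+\Sigma\,\ell_t]=\mathbf E_t[\ell_t^\top v_j^*].\tag{4}$$
It therefore suffices to bound $|\mathbf E_t[Ky_t]|$ by the $j$-th summand in the lemma.

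*Step 2: an information inequality.* Let $g=g(\omega,y_t)$ take values in $[0,B]$, and let $\kappa$ be a function of $(\omega_j^*,\omega)$. Since $y_t$ depends on $\omega$ only through $a_t$, the conditional mutual information between $\omega_j^*$ and $y_t$ given $\omega$ equals $I_{t,j}$. Pinsker's inequality gives
$$\mathbf E_t\Big[\big(\mathbf E_t[g\mid\omega_j^*,\omega]-\mathbf E_t[g\mid\omega]\big)^2\Big]\le B^2I_{t,j}/2.$$
By the Cauchy–Schwarz inequality,
$$\big|\mathbf E_t\big[\kappa\,(g-\mathbf E_t[g\mid\omega])\big]\big|\le B\sqrt{\mathbf E_t[\kappa^2]\,I_{t,j}/2}.\tag{5}$$
Taking $\kappa=K$ and $g=y_t$, and using (3), we get $|\mathbf E_t[Ky_t]|\le k\sqrt{dI_{t,j}/2}$. This settles the case $j=1$. Assume from now on that $j\ge2$.

*Step 3: deleting the gaps.* Put $r=r(m_{j-1})$, and let $\hat a$ be $k/m_{j-1}$ times the indicator vector of $\omega_{j-1}$. Define
$$U=\Big\{u\in\mathbb R\ \Big|\ \min_s|u-\hat a^\top\nu_s|\le6r\text{ for at least a quarter of the tuples }\nu\in V_t\Big\}.$$
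Each tuple satisfies the inequality on a set of Lebesgue measure at most $12b_tr$. Writing $\operatorname{len}$ for this measure, we obtain $\operatorname{len}(U)\le48b_tr$. Let
$$f(u)=\operatorname{len}\big(U\cap(-\infty,u]\big).$$
The function $f$ depends on $\omega$ only through $\omega_{j-1}$ and takes values in $[0,48b_tr]$. The function $u\mapsto u-f(u)$ is 1-Lipschitz and is constant on every interval contained in $U$.

Put $c=\hat a^\top\ell_t\in[0,k]$, and define the error $e$ by
$$y_t=f(y_t)+\big(c-f(c)\big)+e.\tag{6}$$
Then $|e|\le|y_t-c|\le k$. Let $\sigma$ be the indicator that $(a_t,y_t)$ is a surprise. We claim that there is an event $\mathcal E$ with $\mathrm{Prob}_t[\mathcal E]\le3T^{-2}$ such that
$$|e|\le\min\{2r,k\}\,\sigma+k\,\mathbf 1_{\mathcal E}.\tag{7}$$

To prove this, condition on $(a_t,\ell_t,y_t)$. The ordering $\omega$ remains uniform. By (H2), we have $|y_t-c|\le r+1\le2r$ except with probability $T^{-2}$. This covers the case $\sigma=1$.

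If $\sigma=0$, at least half of the tuples in $V_t$ have an entry $\nu_s$ with $|y_t-a_t^\top\nu_s|\le3r$. Fix one such entry for each of these tuples. By (H2) and Markov's inequality, except with probability $2T^{-2}$, at least half of the fixed entries satisfy $|\hat a^\top\nu_s-a_t^\top\nu_s|\le r$. Then at least a quarter of the tuples in $V_t$ have $\min_s|y_t-\hat a^\top\nu_s|\le4r$, and so $[y_t-2r,y_t+2r]\subseteq U$. When this interval also contains $c$, we have $e=0$. This proves (7).

*Step 4: the three terms of (6).* By (3) and (5),
$$|\mathbf E_t[Kf(y_t)]|\le48b_tr\sqrt{dI_{t,j}/2}.$$
The term $c-f(c)$ is a function of $(\omega_{j-1},\ell_t)$, so (3) gives $\mathbf E_t[K(c-f(c))]=0$.

For the error term, apply (5) with $\kappa=|K|$ and $g=\sigma$. We have $\mathbf E_t[\sigma\mid\omega]=q_t(a_t)$, which is at most $\gamma$ in a sampling round. Since $|K|\le d+K^2/d$,
$$\mathbf E_t[|K|\sigma]\le\sqrt{dI_{t,j}/2}+\mathbf E_t[|K|q_t(a_t)]\le\sqrt{dI_{t,j}/2}+dp_t+\gamma.$$
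Also, $\mathbf E_t[|K|\mathbf 1_{\mathcal E}]\le\sqrt{3d}/T\le\gamma$ by the Cauchy–Schwarz inequality. Combining these estimates with (6) and (7) yields
$$|\mathbf E_t[Ky_t]|\le50b_tr\sqrt{dI_{t,j}/2}+k(dp_t+2\gamma).$$
Finally, $m_j\le2m_{j-1}$ implies $r\le k\sqrt{2\log(2T)/m_j}$. The lemma now follows from (2) and (4). ∎

## 4.4 Proof of Theorem 1

Let $H_{t,j}\in[0,m_j\log d]$ be the entropy of $\omega_j^*$ under $\mathrm{Prob}_t$. In every round, $I_{t,j}=H_{t,j}-\mathbf E_t[H_{t+1,j}]$. Since $b_t$ is nondecreasing, summation by parts gives
$$\sum_{t=1}^Tb_t(H_{t,j}-H_{t+1,j})\le b_1H_{1,j}+\sum_{t=2}^T(b_t-b_{t-1})H_{t,j}\le b_Tm_j\log d.$$
As $b_t$ is determined by the history, this implies $\mathbf E[\sum_tb_tI_{t,j}]\le\mathbf E[b_T]\,m_j\log d$. Hence
$$\mathbf E\Big[\sum_tb_t\sqrt{I_{t,j}/m_j}\Big]\le\sqrt{\mathbf E\Big[\sum_tb_t\Big]\,\mathbf E\Big[\sum_tb_tI_{t,j}/m_j\Big]}\le\mathbf E[b_T]\sqrt{T\log d}.$$

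A probing round costs at most $k$. Lemma 3 therefore gives
$$\mathbf E\Big[\sum_t\ell_t^\top(a_t-a^*)\Big]\le\frac{kM}\gamma+Jk\Big(50\,\mathbf E[b_T]\sqrt{dT\log d\log(2T)}+dM+2\gamma T\Big).$$
We have $\gamma T=d/\gamma=\sqrt{dT}$, and $d^2\le\sqrt{dT}$ because $T\ge d^3$. By (1), both $M/\gamma$ and $dM$ are at most $4\mathbf E[b_T]\sqrt{dT}\log_2(k+1)$. Moreover, $\log_2(k+1)=O(\sqrt{\log d\log T})$, and $\mathbf E[b_T]\le6\mathbf E[\bar S]$ by Lemma 2. The Bayesian regret is thus
$$O\Big(\mathbf E[\bar S]\,Jk\sqrt{dT\log d\log T}\Big)$$
with an absolute constant. Lemma 1 completes the proof. ∎

# 5 Lower Bounds

This section proves Theorem 2. We place the $S$ states so close together that their intervals overlap and leave no gap to delete.

## 5.1 Construction of the loss distribution

Let $w$ be a probability measure on $[3/8,5/8]$, and let $\varepsilon\in[0,1/8]$. Given a set of *good* arms, generate each loss vector independently as follows.

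1. Draw $p$ from $w$.
2. Given $p$, draw independent Bernoulli losses, with mean $p-\varepsilon$ for good arms and mean $p$ for the others.

If $w$ has at most $S$ atoms, this is an $S$-state environment. The distribution of the feedback depends only on the number $h$ of good arms in the action. Denote it by $P_h$.

**Lemma 4.** *There is an absolute constant $C$ with the following property. For all $k$ and $S$, some $w$ with at most $S$ atoms satisfies*
$$\mathbf{KL}(P_h\|P_{h+1})\le\frac{C\varepsilon^2}{k\lambda^2}\qquad\text{for all }\varepsilon\in[0,1/8]\text{ and }0\le h\le k/2.$$

Lemma 4 is proved in Appendix A.

## 5.2 Proof of Theorem 2

Put $m=\lceil k/2\rceil$, and choose good arms $i_1,\dots,i_m$ before the game.

- For the multitask bandit, take an independent uniform arm from each of the first $m$ rows.
- For the bandit ranking, do the same conditionally on the columns being distinct.
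- For the multiple-play bandit, take a uniform sequence of $m$ distinct arms.

In each case, some action contains all the good arms. Let $N_i$ be the number of rounds in which arm $i$ is played. Averaging over the good arms, we have
$$\mathbf E[R_T]\ge\varepsilon\sum_{j=1}^m\big(T-\mathbf E[N_{i_j}]\big).\tag{8}$$

Fix $j$ and condition on the other good arms. Then $i_j$ is uniform on a set $W$ of size $n$, $n-m+1$ or $d-m+1$, respectively. An action contains at most $1$, $1$ or $k$ arms of $W$, respectively. In all three cases, it contains at most a fraction $\rho=\min\{2/3,2k/d\}$ of $W$.

Let $\mathbf E_i$ refer to the environment with $i_j=i$. Let $\mathbf E_0$ refer to the one in which only the other $m-1$ arms are good. Their feedback distributions differ only when $i$ is played, and are then $P_{h+1}$ and $P_h$ for some $h\le m-1\le k/2$. Lemma 4, the chain rule for KL divergence and Pinsker's inequality give
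$$\mathbf E_i[N_i]\le\mathbf E_0[N_i]+T\sqrt{\frac{C\varepsilon^2\,\mathbf E_0[N_i]}{2k\lambda^2}}.$$
The average of $\mathbf E_0[N_i]$ over $i\in W$ is at most $\rho T$. By Jensen's inequality,
$$\mathbf E[N_{i_j}]\le\frac{2T}3+T\sqrt{\frac{C\varepsilon^2T}{d\lambda^2}}.$$
For $\varepsilon=\min\{1/8,\lambda\sqrt{d/(36CT)}\}$, the right-hand side is at most $5T/6$. Then (8) gives $\mathbf E[R_T]\ge\varepsilon kT/12$, and some fixed choice of good arms attains this bound. ∎

# 6 Conclusion

We determined, up to logarithmic factors, how the minimax regret depends on the number of hidden states behind the correlation. It grows linearly in $S$ until $S$ is about $\sqrt k$, where it reaches the unrestricted rate. Strong correlation and large variance are thus not enough to make the problem hard. The hidden variable must also take many values.

We leave open the exact logarithmic factors and whether the condition $T\ge d^3$ can be removed for general action sets. It is also open whether the bound of Theorem 1 can be attained in polynomial time with a linear optimization oracle.

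# A Proof of Lemma 4

Consider an action with $h\le k/2$ good arms, and call its other arms *bad*. Number its arms $1,\dots,k$, and put $y=\sum_i\ell_i$. Let $p_i\in[1/4,3/4]$ be the mean of $\ell_i$ given $p$, and define
$$\xi_i=\frac{\ell_i-p_i}{p_i(1-p_i)},\qquad\bar\xi=\frac1{k-h}\sum_{i\text{ bad}}\xi_i.$$
Given $p$, the $\xi_i$ are independent and centered, with $|\xi_i|\le4$ and variance at most $16/3$. Consequently,
$$\mathbf E[\bar\xi^2\mid p]=O(1/k),\qquad\mathbf E[\bar\xi^4\mid p]=O(1/k^2).\tag{9}$$

For a mixing measure $w$, let $\alpha_w(y)=\mathbf E_w[\bar\xi\mid y]$. By symmetry, this equals $\mathbf E_w[\xi_i\mid y]$ for each bad arm $i$. Making that arm good multiplies the joint density of $(p,\ell)$ by $1-\varepsilon\xi_i$, so
$$P_{h+1}(y)=P_h(y)\big(1-\varepsilon\alpha_w(y)\big).$$
Since $\mathbf E_w[\alpha_w]=0$ and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\mathbf{KL}(P_h\|P_{h+1})\le\varepsilon^2\,\mathbf E_w[\alpha_w^2].\tag{10}$$
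If $S<16$, then $\lambda=O(1)$, and a point mass at $1/2$ proves the lemma by (9) and (10). Assume $S\ge16$.

**A continuous mixture.** For $0<\tau\le1/8$, consider the density
$$\phi(p)=\frac1\tau\cos^2\frac{\pi(p-1/2)}{2\tau}\qquad(|p-1/2|\le\tau),$$
which is familiar from the van Trees inequality. It vanishes at both endpoints and satisfies $\int(\phi')^2/\phi=\pi^2/\tau^2$. We show that
$$\mathbf E_\phi[\alpha_\phi^2]\le16/(k\tau)^2.\tag{11}$$

Write $\|\cdot\|$ for the $L^2$ norm under this mixture. Let $\beta(y)=\mathbf E_\phi[\xi_j\mid y]$ for a good arm $j$, with $\beta=0$ if $h=0$. The sum $\sum_i\xi_i$ is the derivative in $p$ of the conditional log-likelihood of $\ell$. Integration by parts therefore gives $(k-h)\alpha_\phi+h\beta=-\mathbf E_\phi[\phi'(p)/\phi(p)\mid y]$, and hence
$$\|(k-h)\alpha_\phi+h\beta\|\le\pi/\tau.\tag{12}$$

Suppose $h\ge1$. Take a bad arm $i$ and a good arm $j$, and put $y'=y-\ell_i-\ell_j$. For any function $g$, write $\Delta g(u)=g(u+1)-g(u)$. Summing over $\ell_i$ and $\ell_j$ gives
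$$\mathbf E[\xi_ig(y)\mid p]=\mathbf E[\Delta g(y')+p_j\Delta^2g(y')\mid p],\qquad\mathbf E[\xi_i\xi_jg(y)\mid p]=\mathbf E[\Delta^2g(y')\mid p].$$
The first identity also holds with $i$ and $j$ exchanged. Since $p_j-p_i=-\varepsilon$, subtraction shows that $\alpha_\phi-\beta=-\varepsilon\,\mathbf E_\phi[\xi_i\xi_j\mid y]$.

By symmetry, we may replace $\xi_i\xi_j$ here by its average over all $h(k-h)$ pairs of a bad and a good arm. These products are orthogonal and have norm at most $16/3$. Thus
$$h\|\alpha_\phi-\beta\|\le\frac{16\varepsilon}3\sqrt{\frac h{k-h}}\le1.$$
Together with (12), this yields $k\|\alpha_\phi\|\le\pi/\tau+1\le4/\tau$, also when $h=0$. This proves (11).

**Reduction to $S$ atoms.** Set
$$N=\lceil4\log_2S\rceil\le S,\qquad\eta=\frac1{16}\sqrt{\frac Nk},\qquad\tau=\min\big\{1/8,\ \lfloor S/N\rfloor\eta\big\}.$$
Divide the support of $\phi$ into $\lfloor S/N\rfloor$ equal cells, each of half-width at most $\eta$. By Carathéodory's theorem, the restriction of $\phi$ to a cell can be replaced by a nonnegative measure on at most $N$ points of the closed cell, with the same moments of orders $0,\dots,N-1$. Let $w$ be the sum of these measures. It is a probability measure with at most $S$ atoms, and it does not depend on $h$ or $\varepsilon$.

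Define
$$g=\alpha_w\,\mathbf 1\big[|\alpha_w|\le S/\sqrt k\big],\qquad F(p)=\mathbf E[2\bar\xi g(y)-g(y)^2\mid p].$$
Then $\int F\,dw=\mathbf E_w[g^2]$, while $\int F\phi=\mathbf E_\phi[2\alpha_\phi g-g^2]\le\mathbf E_\phi[\alpha_\phi^2]$. By (9) and Jensen's inequality,
$$\mathbf E_w[\alpha_w^2-g^2]\le\frac k{S^2}\mathbf E_w[\alpha_w^4]=O\Big(\frac1{kS^2}\Big).$$
It follows from (11) that
$$\mathbf E_w[\alpha_w^2]\le\frac{16}{(k\tau)^2}+O\Big(\frac1{kS^2}\Big)+\Big|\int F\,dw-\int F\phi\Big|.\tag{13}$$

To bound the last term, expand $F$ about the center $c$ of a cell. Let $Q_p$ be the law of $\ell\in\{0,1\}^k$ given $p$. Write $\xi_I=\prod_{i\in I}\xi_i$, with every factor evaluated at $p=c$. Then
$$Q_{c+x}=Q_c\sum_{I\subseteq[k]}x^{|I|}\xi_I,\qquad(\bar\xi\,Q_p)\big|_{p=c+x}=Q_c\sum_{\emptyset\ne I\subseteq[k]}x^{|I|-1}\,\frac{|\{i\in I\mid i\text{ bad}\}|}{k-h}\,\xi_I.$$
The second identity holds because $\xi_i$ times the probability of $\ell_i$ equals $2\ell_i-1$, whatever the value of $p$.

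The products $\xi_I$ are orthogonal under $Q_c$. Hence, for $l\ge1$ and coefficients $|\theta_I|\le1$,
$$\mathbf E_{Q_c}\Big|\sum_{|I|=l}\theta_I\xi_I\Big|\le\sqrt{\binom kl\Big(\frac{16}3\Big)^l}\le\big(4\sqrt{k/l}\big)^l.$$
Thus $F(c+x)$ is a polynomial in $x$, and for $l\ge1$ its coefficient of $x^l$ has absolute value at most
$$\frac{2S}{\sqrt k}\cdot\frac{2(l+1)}k\Big(4\sqrt{\frac k{l+1}}\Big)^{l+1}+\frac{S^2}k\Big(4\sqrt{\frac kl}\Big)^l\le\frac{17S^2}k\sqrt{l+1}\,\Big(4\sqrt{\frac kl}\Big)^l.$$
For $|x|\le\eta$, the terms of degree at least $N$ therefore sum in absolute value to at most
$$\frac{17S^2}k\sum_{l\ge N}\sqrt{l+1}\,4^{-l}\le\frac{17S^2}k\,2^{1-N}\le\frac{34}{kS^2}.$$
On each cell, the terms of lower degree have equal integrals under the two measures. The last term in (13) is consequently at most $68/(kS^2)$.

Finally, $\tau\ge\min\{1/8,\ S/(32\sqrt{Nk})\}$, so (13) gives
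$$\mathbf E_w[\alpha_w^2]=O\Big(\frac1{k^2}+\frac{\log S}{kS^2}\Big)=O\Big(\frac1{k\lambda^2}\Big).$$
The lemma follows from (10). ∎

# B Algorithm for the Multitask Bandit Problem (Proof of Theorem 3)

We use one copy of Exp3 [2] for each row. Each copy starts from the uniform distribution on its $n$ arms. After drawing an arm of probability $x$ and receiving a loss $g\in[0,1]$, it multiplies that arm's probability by $e^{-\eta g/x}$ and normalizes, where $\eta=\sqrt{2\log n/(nT)}$. Its expected regret against any fixed arm is at most $\sqrt{2nT\log n}$, provided that each round's losses are conditionally independent of its current draw given the past [4, Theorem 3.1].

Put $r=r(k)=\sqrt{k\log(2T)}$ and $\Lambda=11Sr$. Divide the rounds into consecutive blocks of length $\lceil\sqrt{T/d}\rceil$, of which the last may be shorter.

---

**Algorithm 1** Exp3 with the gaps deleted

For $t=1,\dots,T$:

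1. Let $U_t$ be the union of the intervals $[L_u-4r,L_u+4r]$ over the earlier rounds $u$ of the current block.
2. Let the $k$ copies of Exp3 draw their arms independently. Play the resulting action and observe $L_t$.
3. Give every copy the loss $f_t(L_t)/\Lambda$, where $f_t(y)=\min\{\Lambda,\operatorname{len}(U_t\cap(-\infty,y])\}$.

---

The set $U_t$ has $O(\sqrt k)$ components, so each round takes $O(d)$ operations.

Let $x_t\in[0,1]^d$ be the concatenation of the $k$ sampling distributions. In one update of one copy, only the played arm can lose probability, and it loses at most $x-xe^{-\eta/x}\le\eta$. Hence, for rounds $t,u$ in one block and any $\mu\in[0,1]^d$,
$$|x_t^\top\mu-x_u^\top\mu|\le k\eta\sqrt{T/d}=\frac{\sqrt{2k\log n}}n\le r.\tag{14}$$

Given the past and $z_t$, the loss $L_t$ is a sum of $k$ independent $[0,1]$-valued variables and has mean $x_t^\top\mu_{z_t}$. By (H1), with probability at least $1-1/T$, we have $|L_t-x_t^\top\mu_{z_t}|\le r$ for all $t$. On this event, (14) shows that two observations from the same block and the same state differ by at most $3r$. This has two consequences.

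- Each state contributes length at most $11r$ to $U_t$, so $\operatorname{len}(U_t)\le\Lambda$.
- If $z_t$ has already occurred in the current block, then $[L_t-1,L_t+1]\subseteq U_t$.

Call round $t$ *regular* if $f_t$ has slope one throughout $[L_t-1,L_t+1]$. On the above event, each block has at most $S$ irregular rounds. There are at most $\sqrt{dT}+1$ blocks, so the expected number of irregular rounds is at most $S(\sqrt{dT}+1)+1$.

Fix a comparator $a^*$. Let $L_t^{j,i}$ be the total loss that results if the choice in row $j$ is replaced by arm $i$, and write $L_t^{j,*}$ when $i$ is the arm of $a^*$ in that row. Then
$$\ell_t^\top(a_t-a^*)=\sum_{j=1}^k(L_t-L_t^{j,*}),\qquad|L_t-L_t^{j,*}|\le1.$$
Copy $j$ faces the losses $(f_t(L_t^{j,i})/\Lambda)_{i\in[n]}$, which do not depend on its current draw. Its guarantee gives
$$\mathbf E\Big[\sum_t\big(f_t(L_t)-f_t(L_t^{j,*})\big)\Big]\le\Lambda\sqrt{2nT\log n}.$$
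In a regular round, the summand equals $L_t-L_t^{j,*}$. In any other round, the two differ by at most one, because $f_t$ is nondecreasing and 1-Lipschitz. Summing over the rows, we obtain
$$R_T\le k\Lambda\sqrt{2nT\log n}+kS(\sqrt{dT}+1)+k=O\big(S\sqrt{dk^2T\log n\log T}\big).\qquad∎$$
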